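# A Constant Integrality Gap for Stochastic K-Adaptability with Log-Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact methods for $K$-adaptable stochastic optimization rely on the LP relaxation of an assignment formulation, a $K$-median problem whose costs need not satisfy any triangle inequality. The relaxation is nearly tight in experiments. For general distributions, however, it can equal the trivial wait-and-see bound even though no $K$ solutions attain that bound. We consider problems in which the cost of each solution is an affine function of a log-concave random vector, such as a Gaussian or uniform cost vector. We prove that the optimal value exceeds the wait-and-see bound by at most a universal constant times the amount by which the LP value exceeds it. The constant does not depend on $K$, the dimension, the feasible set, or the distribution. Our constant is very large, and the best possible one is at least $2$. The $K$ solutions can be taken from the support of the fractional solution, so column generation followed by one integer solve achieves the guarantee. For sampled scenarios the same inequality holds up to an additive sampling error. No such constant exists in general if log-concavity is weakened to convex support, or if the right-hand side or the recourse costs are random.

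**Keywords:** Stochastic integer optimization, K-adaptability, Integrality gap, Log-concave distributions

## 1 Introduction

We consider mixed-integer programs whose data depend on a random vector $\omega\in\mathbb R^\ell$ with law $\mu$ and support $\Omega$. The cost of a binary decision $x\in X\subseteq\{0,1\}^p$, after optimal continuous recourse, is

$$f(\omega,x)=c(\omega)^\top x+\min\{d(\omega)^\top y:\ T(\omega)x+W(\omega)y\ge h(\omega)\}. \tag{1}$$

If $x$ can be chosen after $\omega$ is known, the cost is $f^*(\omega)=\min_{x\in X}f(\omega,x)$, and its mean $\mathrm{WS}=\mathbb E[f^*(\omega)]$ is the wait-and-see value. In the $K$-adaptable problem with recourse of Aakash et al. (2026), the decision must come from a candidate set prepared in advance:

$$\min_{S\subseteq X:\ 1\le |S|\le K}\ \mathbb E\Big[\min_{x\in S}f(\omega,x)\Big]. \tag{$K$-SR}$$

The most effective exact method in their study generates columns for the LP relaxation of an assignment formulation. They then impose integrality on the generated columns and observe average integrality gaps below $0.3\%$, which leads them to omit branch-and-price.

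We ask whether the strength of this relaxation can be proved. Since every LP value is at least $\mathrm{WS}$, we measure both the integer and the LP value from $\mathrm{WS}$. The first difference is the cost of being limited to $K$ solutions, and the second is the part of that cost which the relaxation detects. A bound on their ratio is unaffected by shifts of the objective. When $\mathrm{WS}\ge0$, it implies the same bound on the usual integrality ratio.

*Related literature.* Stochastic $K$-adaptability was studied by Buchheim and Pruente (2019) and by Malaguti et al. (2022), who introduced the assignment and subset formulations. For finitely many scenarios it is a segmentation problem in the sense of Kleinberg et al. (2004). Drygala et al. (2025) approximate the total value within a constant factor for matroids with independent $0/1$ profits.

For arbitrary assignment costs, Cornuéjols et al. (1977) bound the difference between the integer and LP values by $1/e$ times the distance from the LP value to the cost of the *worst* assignment. Lin and Vitter (1992) nearly match the LP value, using more than $K$ solutions by a factor logarithmic in the number of scenarios. Constant gaps with exactly $K$ solutions are known for metric costs (Charikar et al. 2002) and squared metric costs (Jain and Vazirani 2001). Sharper results hold for particular random metric instances (Ahn et al. 1988, Del Pia and Ma 2023). The costs considered here behave like Bregman divergences (Banerjee et al. 2005) of a polyhedral function. The usual route to constant factors for such divergences requires curvature bounds (see Jegelka et al. 2008), which polyhedral functions lack.

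*Our contributions.* Suppose that each $f(\cdot,x)$ is affine on $\Omega$ and that $\mu$ is log-concave. In Section 3 we prove that the integer and LP values of the assignment formulation satisfy

$$\mathrm{IP}-\mathrm{WS}\ \le\ C\,(\mathrm{LP}-\mathrm{WS})$$

for a universal constant $C$ (Theorem 1). Nothing is assumed about the structure of $X$, the costs may be correlated, and the budget $K$ is not exceeded. We know of no earlier constant bound of this kind, even for independent Gaussian costs. The main new tool is a dimension-free inequality for the minimum of affine functions (Lemma 3).

In Section 4 we transfer the result, with an additive error, to sampled scenarios and to the output of column generation (Theorem 2). We also show that $C\ge2$ (Proposition 1) and that neither assumption can be dropped (Proposition 2).

The result is qualitative. The constant given by our proof is far too large to predict observed gaps, and the test instances of Aakash et al. (2026) have random constraints that fall outside our assumptions.

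*Notation.* We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. The indicator of a set $A$ is $\mathbf 1_A$, and $|\sigma|$ is the sum of the entries of a nonnegative vector $\sigma$. Integrals are taken with respect to $\mu$ unless another measure is shown.

## 2 Formulations

A probability measure $\nu$ is *log-concave* if $\nu((1-t)A+tB)\ge\nu(A)^{1-t}\nu(B)^t$ for all compact $A,B$ and $t\in(0,1)$. Equivalently, it has a log-concave density on the affine hull of its support. Such measures have exponentially decaying tails, and the class is closed under affine maps, convolution, and conditioning on convex sets (Prékopa 1973, Borell 1975). Examples include all Gaussian distributions and all uniform distributions on convex bodies.

Except in Proposition 2, we assume:

* **(A1)** For each $x\in X$, the function $f(\cdot,x)$ is finite and affine on $\Omega$.
* **(A2)** The measure $\mu$ is log-concave.

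Assumption (A1) holds when only the first-stage cost vector $c(\omega)=\omega$ is random, after infeasible vectors $x$ are discarded. This is the type of uncertainty in Theorem 1 of Aakash et al. (2026). It also holds for uncapacitated facility location with random nonnegative demands, since the cheapest open facility for a customer does not depend on the demands.

### 2.1 Assignment formulation

For a nonempty set $Y\subseteq X$ of available solutions, define

$$\begin{aligned}
\mathrm{LP}(Y)=\min_{\sigma,\rho}\quad&\mathbb E\Big[\sum_{x\in Y}f(\omega,x)\rho_x(\omega)\Big]\\
\text{s.t.}\quad&\sum_{x\in Y}\rho_x(\omega)=1,&&\forall\omega\in\Omega,\\
&0\le\rho_x(\omega)\le\sigma_x,&&\forall x\in Y,\ \omega\in\Omega,\\
&\sum_{x\in Y}\sigma_x\le K.
\end{aligned}\tag{2}$$

Let $\mathrm{IP}(Y)$ be the value when $\sigma$ is required to be binary. Then $\mathrm{IP}(X)$ is the optimal value of ($K$-SR).

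The *regret* of $x$ is $r_x(\omega)=f(\omega,x)-f^*(\omega)\ge0$. By (A1), every difference $r_x-r_{x'}$ is affine on $\Omega$, and we extend these differences affinely outside $\Omega$. A *capacity vector* is a vector $\sigma\in\mathbb R_+^Y$ with $|\sigma|\ge1$. For such a vector, put

$$r_\sigma(\omega)=\min\Big\{\sum_{x\in Y}\rho_xr_x(\omega):\ 0\le\rho\le\sigma,\ |\rho|=1\Big\},\qquad R(\sigma)=\int r_\sigma. \tag{3}$$

We identify a nonempty set $S\subseteq Y$ with its indicator vector, so that $r_S=\min_{x\in S}r_x$. Then

$$\mathrm{LP}(Y)-\mathrm{WS}=\min_{1\le|\sigma|\le K}R(\sigma),\qquad \mathrm{IP}(Y)-\mathrm{WS}=\min_{S\subseteq Y:\ 1\le|S|\le K}R(S).$$

For every $x\in Y$, the function $r_\sigma-r_x$ is a minimum of affine functions, and hence is concave.

### 2.2 Subset formulation

The minimum in (3) is attained by filling capacities in order of increasing regret, with a fixed rule for ties. The resulting function $\rho_x(\cdot)$ takes finitely many values. It is therefore a nonnegative combination of indicators of its upper level sets, with coefficients summing to at most $\sigma_x$.

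Collecting these terms over $x\in Y$ gives finitely many *columns* $(x_j,A_j)$, with $x_j\in Y$ and $A_j\subseteq\Omega$, and weights $\lambda_j>0$ such that on $\Omega$

$$\sum_j\lambda_j\le|\sigma|,\qquad\sum_j\lambda_j\mathbf 1_{A_j}=1,\qquad\sum_j\lambda_j\mathbf 1_{A_j}r_{x_j}=r_\sigma. \tag{4}$$

We call these the columns of $\sigma$. They form a fractional solution of the subset formulation, which partitions the scenarios into sets served by one solution each. Conversely, summing the weights of columns with the same solution turns such a fractional partition into a solution of (2). The two relaxations thus have the same value.

## 3 The integrality gap

**Theorem 1.** *There is a universal constant $C$ such that, under (A1) and (A2), for every integer $K\ge1$ and every nonempty $Y\subseteq X$,*

$$\mathrm{IP}(Y)-\mathrm{WS}\le C\,\big(\mathrm{LP}(Y)-\mathrm{WS}\big).$$

Taking $Y$ to be the support of a fractional solution shows that no other solutions are needed to round it.

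The proof follows the best regret attainable with $k$ solutions as $k$ decreases to $K$. Lemma 4 bounds each increase by comparison with a fractional solution, but these bounds alone accumulate to a factor that is not constant. Lemmas 5 and 6 show that once the regret exceeds four times the fractional regret, the fractional solution contains weight that can be removed cheaply. Comparison with the lighter fractional solution then bounds the remaining growth by a constant.

Some ingredients have metric counterparts. The notion of capture adapts that of Arya et al. (2004), and successive deletion was analyzed by Chrobak et al. (2006). Lemma 6 is a fractional, nonmetric analogue of the deletion of non-isolated centers by Cohen-Addad et al. (2019).

If $\Omega$ is a single point, then $\mathrm{IP}(Y)=\mathrm{LP}(Y)$. Otherwise we pass to the affine hull of $\Omega$ and assume that $\mu$ has a density. We also assume that the functions $r_x$, $x\in Y$, are distinct, since removing a duplicate changes neither value. Ties between solutions then have probability zero.

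### 3.1 Inequalities for log-concave measures

The first lemma collects standard consequences of log-concavity in the form we need.

**Lemma 1.** *Let $\nu$ be a log-concave probability measure with a density, $E$ a Borel set, $q\in(0,1]$, and $F:\mathbb R^\ell\to\mathbb R$ a $\nu$-integrable function.*

*(a) If $F$ is concave and $\nu(E)\ge q$, then*

$$\Big(\int(F^+)^2d\nu\Big)^{1/2}\le27q^{-2}\Big(\int_EF^+d\nu+\int F^-d\nu\Big).$$

*(b) If $F$ is affine, or is concave and nonnegative $\nu$-almost everywhere, then $\int_E|F|\,d\nu\le39\,\nu(E)^{1/2}\int|F|\,d\nu$.*

*(c) If $F$ is affine and $\nu(E)\ge q$, then $\int|F|\,d\nu\le17q^{-3}\int_E|F|\,d\nu$.*

*Proof.* (a) Take any $a>\int_EF^+d\nu+\int F^-d\nu$ and set $u=4a/q$. Since $F$ is concave, $H(t)=\nu(F\ge t)$ is log-concave in $t$. Markov's inequality gives $H(-u)\ge1-q/4$ and $H(u)\le1-3q/4$. Hence $H(u)\le e^{-q/2}H(-u)$, and log-concavity yields

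$$H(u+t)\le e^{-qt/(4u)}\qquad\forall t\ge0.$$

Thus $F^+$ is stochastically dominated by $u+(4u/q)Z$, where $Z$ is a standard exponential variable. Its $L^2$ norm is at most $(1+4\sqrt2)u/q\le27a/q^2$.

(b) Apply (a) with the whole space in place of $E$ and $q=1$. In the affine case, apply it to $-F$ as well. This bounds the $L^2$ norm of $F$ by $39\int|F|\,d\nu$, and the Cauchy–Schwarz inequality gives the claim.

(c) We may assume $F$ is not constant. Let it have mean $m$ and standard deviation $s$. Its law has a log-concave density bounded by $1/s$ (Lovász and Vempala 2007, Lemma 5.5). Take any $a>\int_E|F|\,d\nu$. By Markov's inequality,

$$q/2\le\nu(|F|\le2a/q)\le4a/(qs),$$

so $s\le8a/q^2$. Moreover, $q|m|\le\int_E|F|\,d\nu+\int_E|F-m|\,d\nu\le a+s$. Therefore $\int|F|\,d\nu\le|m|+s\le17a/q^3$. $\square$

The next lemma substitutes for the triangle inequality. If one solution serves a convex region well, then any capacity vector that serves a fixed fraction of the region well serves all of it well.

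**Lemma 2.** *Let $\nu$ be $\mu$ conditioned on a convex set of positive measure, and let $\nu(E)\ge q>0$. For every $v\in Y$ and every capacity vector $\sigma$,*

$$\int r_\sigma\,d\nu\le28q^{-2}\Big(\int_Er_\sigma\,d\nu+\int r_v\,d\nu\Big).$$

*Proof.* The function $F=r_\sigma-r_v$ is concave. On $\Omega$ it satisfies $F^+\le r_\sigma$, $F^-\le r_v$, and $r_\sigma\le F^++r_v$. Apply Lemma 1(a). $\square$

The sets $A_j$ of a fractional solution need not be convex, and one column might serve thin pieces of the regions of many different solutions. The following lemma limits this effect. In its application, $a_v$ is the advantage of a solution $x$ over a member $v$ of a candidate set, and $G_v$ is the lead of $v$ over the other members. Where $G_v>\Lambda|a_v|$, the solution $x$ closely imitates $v$. The lemma says that $x$ can imitate more than one member only by improving on the candidate set by a much larger amount.

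**Lemma 3.** *Let $S$ be a finite set with $|S|\ge2$, let $a_v$, $v\in S$, be affine functions on $\mathbb R^\ell$, and put $G_v=\min_{w\in S\setminus\{v\}}a_w-a_v$. For every $\Lambda\ge20$ there is $v^*\in S$ such that*

$$\sum_{v\ne v^*}\int\big(G_v-\Lambda|a_v|\big)^+\ \le\ \frac{2400}{\Lambda}\int\Big(\min_{v\in S}a_v\Big)^+.$$

*Proof.* Put $\varphi_v=(G_v-\Lambda|a_v|)^+$ and $\psi_v=(\min\{a_v,G_v\})^+$. We show that for all $v\ne w$,

$$\min\Big\{\int\varphi_v,\int\varphi_w\Big\}\le\frac{2400}{\Lambda}\int\psi_v. \tag{5}$$

The sets $\{G_v>0\}$ are disjoint, so $\sum_v\psi_v\le(\min_va_v)^+$. The lemma then follows by choosing $w=v^*$ to maximize $\int\varphi_w$ and summing (5) over $v\ne v^*$.

*Reduction to one dimension.* We use the localization lemma (Lovász and Simonovits 1993; see also Kannan et al. 1995). It states that if two lower semicontinuous integrable functions on $\mathbb R^\ell$ have positive Lebesgue integrals, then both have positive integrals along some segment, parametrized by $u\in[0,1]$, against a weight $L(u)^{\ell-1}$ with $L\ge0$ affine.

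Suppose (5) fails. Its integrands are Lipschitz, so it still fails after $\mu$ is convolved with a Gaussian of small variance. We may thus assume that the density is positive and continuous. Apply the localization lemma to the products of this density with $\varphi_v-(2400/\Lambda)\psi_v$ and $\varphi_w-(2400/\Lambda)\psi_v$. We obtain a counterexample to (5) in which all the functions $a_v$ are affine in $u\in(0,1)$ and the measure is $\pi(u)\,du$, with $\pi$ positive, bounded and log-concave. It suffices to prove (5) in this setting. Let $m$ denote its left-hand side, and assume $m>0$.

*A projective change of variable.* Put $b=a_v+a_w$. Where $\varphi_v>0$ we have $a_w-a_v\ge G_v>\Lambda|a_v|$, so $b>0$ and $a_v/b<1/2$. Likewise, $b>0$ and $a_v/b>1/2$ where $\varphi_w>0$. We restrict to the interval $\{b>0\}$, which leaves $m$ unchanged and can only decrease the integral of $\psi_v$.

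On this interval $\theta=a_v/b$ is not constant, so $a_v$ and $b$ span the affine functions of $u$. Consequently, every affine function of $u$ divided by $b$ is an affine function of $\theta$. Also, $|d\theta/du|=c_0/b^2$ for some $c_0>0$. Regard

$$\tilde G_v=G_v/b,\qquad\tilde G_w=G_w/b,\qquad\xi=\pi b^3/c_0$$

as functions of $\theta$. The integrals of $\varphi_v$, $\varphi_w$ and $\psi_v$ become

$$\int(\tilde G_v-\Lambda|\theta|)^+\xi\,d\theta,\qquad\int(\tilde G_w-\Lambda|1-\theta|)^+\xi\,d\theta,\qquad\int(\min\{\theta,\tilde G_v\})^+\xi\,d\theta.$$

The function $\tilde G_v$ is concave in $\theta$. The function $\xi^{-1/3}$ is convex in $\theta$. Indeed, $\pi^{-1/3}$ is convex in $u$, and $\xi^{-1/3}$ is a positive multiple of its perspective function evaluated at $(u/b,1/b)$, a point that depends affinely on $\theta$.

*The estimate.* Let $I_v$ and $I_w$ be the sets of $\theta$ on which the first and second integrands are positive. On $I_v$ we have $\Lambda|\theta|<\tilde G_v\le1-2\theta$. Hence $\zeta=\sup_{I_v}\tilde G_v$ lies in $(0,2]$, and $I_v\subseteq(-\zeta/\Lambda,\zeta/\Lambda)$. In the same way, $\tilde G_w\le2$ on $I_w$ and $I_w\subseteq(1-2/\Lambda,1+2/\Lambda)$. Both integrals are at least $m$, so there are $\theta_0\in I_v$ and $\theta_1\in I_w$ with

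$$\xi(\theta_0)\ge\frac{\Lambda m}{2\zeta^2},\qquad\xi(\theta_1)\ge\frac{\Lambda m}{8}.$$

Fix $\theta\in[\zeta/20,\zeta/10]$. For every $\theta'\in I_v$ we have $0\le\theta-\theta'\le3\zeta/20$ and $\theta_1-\theta'\ge4/5$. Thus

$$\theta=(1-\tau)\theta'+\tau\theta_1\qquad\text{with }0\le\tau\le\zeta/5\le2/5. \tag{6}$$

Use (6) with $\theta'=\theta_0$. Convexity of $\xi^{-1/3}$ and $\zeta\le2$ give

$$\xi(\theta)^{-1/3}\le\Big(\frac{2\zeta^2}{\Lambda m}\Big)^{1/3}+\frac\zeta5\Big(\frac8{\Lambda m}\Big)^{1/3}\le\frac75\Big(\frac{2\zeta^2}{\Lambda m}\Big)^{1/3},$$

so $\xi(\theta)\ge\Lambda m/(6\zeta^2)$.

At $\theta_1$ the smallest of the affine functions is $a_w$, so $\tilde G_v(\theta_1)=1-2\theta_1\ge-6/5$. Use (6) again, with $\tilde G_v(\theta')$ approaching $\zeta$. Concavity gives

$$\tilde G_v(\theta)\ge\frac35\zeta-\frac65\cdot\frac\zeta5\ge\frac\zeta{20}.$$

The integral of $\psi_v$ is therefore at least $(\zeta/20)^2\cdot\Lambda m/(6\zeta^2)=\Lambda m/2400$. This proves (5). $\square$

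### 3.2 Swap-optimal candidate sets

Let $S\subseteq Y$ with $|S|\ge2$. For $v\in S$, define

$$G_v=r_{S\setminus\{v\}}-r_v,\qquad D_v=\{G_v\ge0\},\qquad\delta_v=\int_{D_v}G_v=R(S\setminus\{v\})-R(S).$$

Each $G_v$ is concave. The *cells* $D_v$ are convex and partition the space up to null sets. Let $\delta(S)=\min_{v\in S}\delta_v$ be the cost of the cheapest deletion, and let

$$\Gamma(x)=\int(r_S-r_x)^+=R(S)-R(S\cup\{x\})$$

be the gain from adding $x$.

We call $S$ *swap-optimal* if $R((S\setminus\{v\})\cup\{x\})\ge R(S)$ for all $v\in S$ and $x\in Y$. Subtracting $R(S\cup\{x\})$ from both sides gives

$$\Gamma(x)\le\int_{D_v}\min\{G_v,(r_x-r_v)^+\}\qquad\forall v\in S,\ x\in Y. \tag{7}$$

In particular, $\Gamma(x)\le\delta(S)$.

**Lemma 4.** *There is a universal constant $C_1\ge1$ such that, for every swap-optimal $S$ with $|S|\ge2$ and every capacity vector $\sigma$,*

$$\big(|S|-|\sigma|\big)\,\delta(S)\le C_1\big(R(S)+R(\sigma)\big).$$

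*Proof.* Write $\delta=\delta(S)$. We may assume $\delta>0$, so every cell has positive measure. For a column $(x,A)$ of $\sigma$, put

$$\alpha_v=\frac1{\delta_v}\int_{A\cap D_v}G_v\in[0,1],\qquad\eta=\int_A(r_x+r_S).$$

We claim that

$$\sum_{v\in S}\alpha_v\le1+C_1\eta/\delta. \tag{8}$$

Apply Lemma 3 with $a_v=r_v-r_x$ and $\Lambda=4800$. The functions $G_v$ in that lemma are the ones defined above, and $\int(\min_va_v)^+=\Gamma(x)$. On $D_v$ we have $|a_v|\le r_x+r_S$ and $G_v\le(G_v-\Lambda|a_v|)^++\Lambda|a_v|$. Hence, for some $v^*\in S$,

$$\delta\sum_{v\ne v^*}\alpha_v\le\sum_{v\ne v^*}\int_{A\cap D_v}G_v\le\frac{\Gamma(x)}2+4800\,\eta. \tag{9}$$

If $\alpha_{v^*}\le1/2$, then (8) follows from (9) and $\Gamma(x)\le\delta$.

If $\alpha_{v^*}>1/2$, let $\nu$ be $\mu$ conditioned on $D_{v^*}$. Lemma 1(b), applied to $G_{v^*}$, shows that $\nu(A)\ge78^{-2}$. By (7) and Lemma 1(c),

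$$\Gamma(x)\le\int_{D_{v^*}}|a_{v^*}|\le17\cdot78^6\int_{A\cap D_{v^*}}|a_{v^*}|\le17\cdot78^6\,\eta.$$

Together with (9) and $\alpha_{v^*}\le1$, this proves (8) with $C_1=4800+17\cdot78^6$.

Multiply (8) by the weight of the column and sum over the columns. By (4), the weighted sum of $\alpha_v$ is $1$ for each $v$, and the weighted sum of $\eta$ is $R(\sigma)+R(S)$. We obtain $|S|\le|\sigma|+C_1(R(S)+R(\sigma))/\delta$. $\square$

Set $\gamma=10^{-5}$. A column $(x,A)$ is *capturing* if some cell $D_v$ of positive measure satisfies $\mu(A\cap D_v)\ge(1-\gamma)\mu(D_v)$. Let $M(S,\sigma)$ be the total weight of the columns of $\sigma$ that are not capturing. The next lemma shows that this weight must be large if $S$ is much worse than $\sigma$.

**Lemma 5.** *For every swap-optimal $S$ with $|S|\ge2$ and every capacity vector $\sigma$,*

$$R(S)\le2R(\sigma)+\tfrac32M(S,\sigma)\,\delta(S).$$

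*Proof.* For a column $(x,A)$, put $\Delta=\int_A(r_S-r_x)$. By (4), the weighted sum of these numbers is $R(S)-R(\sigma)$. Every column satisfies $\Delta\le\Gamma(x)\le\delta(S)$.

Suppose the column captures $D_v$. Since $39\sqrt\gamma\le1/4$, Lemma 1(b) shows that $D_v\setminus A$ carries at most a quarter of $\int_{D_v}|r_x-r_v|$. Using (7), we get

$$\Delta\le\Gamma(x)-\int_{A\cap D_v}(r_x-r_v)^+\le\int_{D_v\setminus A}(r_x-r_v)^+\le\frac13\int_{A\cap D_v}|r_x-r_v|\le\frac13\int_A(r_x+r_S).$$

Summing over all columns gives

$$R(S)-R(\sigma)\le M(S,\sigma)\,\delta(S)+\tfrac13\big(R(S)+R(\sigma)\big),$$

which rearranges to the claim. $\square$

### 3.3 Reducing the weight of a fractional solution

**Lemma 6.** *There is a universal constant $C_2$ such that, for every $S\subseteq Y$ with $|S|\ge2$ and every capacity vector $\sigma$, some capacity vector $\sigma'$ satisfies*

$$|\sigma'|\le|\sigma|-\frac\gamma2M(S,\sigma),\qquad R(\sigma')\le C_2\big(R(S)+R(\sigma)\big).$$

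*Proof.* Let $\lambda'_j=\lambda_j$ if column $j$ is capturing, and $\lambda'_j=(1-\gamma/2)\lambda_j$ otherwise. Define $\sigma'_x=\sum_{j:\,x_j=x}\lambda'_j$. The bound on $|\sigma'|$ follows from (4).

Fix a cell $D_v$ of positive measure. Let $\nu$ be $\mu$ conditioned on $D_v$, and put $b=\int(r_\sigma+r_v)\,d\nu$. We show that $|\sigma'|\ge1$ and

$$\int r_{\sigma'}\,d\nu\le C_2b. \tag{10}$$

Multiplying (10) by $\mu(D_v)$ and summing over the cells then proves the lemma.

Set $\beta=\gamma^2/6400$. Call column $j$ *large* if $\nu(A_j)\ge\beta$, and *small* otherwise.

*Large columns can be used throughout the cell.* For a large column, Lemma 1(c) applied to $r_{x_j}-r_v$ gives

$$\int r_{x_j}\,d\nu\le\int r_v\,d\nu+17\beta^{-3}\int_{A_j}(r_{x_j}+r_v)\,d\nu.$$

Since $\sum_j\lambda_j\nu(A_j)=1$, the large columns have total weight at most $1/\beta$. By (4),

$$\sum_{j\text{ large}}\lambda_j\int r_{x_j}\,d\nu\le18\beta^{-3}b. \tag{11}$$

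Let $\kappa=1-\sum_{j\text{ large}}\lambda'_j$. If $\kappa\le0$, the large columns alone supply one unit of capacity, and (10) follows from (11). Assume from now on that $0<\kappa\le1$.

*Small columns supply the missing amount on part of the cell.* Let $\bar\lambda$ be the total weight of the large noncapturing columns. Let $V(\omega)$ be the weight of those among them for which $\omega\notin A_j$. Then $0\le V\le\bar\lambda$ and $\int V\,d\nu\ge\gamma\bar\lambda$. Hence the set $E_0=\{V\ge\gamma\bar\lambda/2\}$ has $\nu(E_0)\ge\gamma/2$. On $E_0$, (4) gives

$$\sum_{j\text{ small}}\lambda_j\mathbf 1_{A_j}\ \ge\ 1-\sum_{j\text{ large}}\lambda_j+\frac\gamma2\bar\lambda\ =\ \kappa. \tag{12}$$

*Small columns have spare capacity at moderate regret.* Select each small column independently with probability $1-\exp(-\lambda_j/(4\kappa))$, which is at most $\lambda_j/(4\kappa)$. Let $Q$ be the set of solutions of the selected columns, and define

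$$U=\nu\Big(\bigcup_{j\text{ selected}}A_j\Big),\qquad Z=\sum_{j\text{ selected}}\int_{A_j}r_{x_j}\,d\nu.$$

By (12), each point of $E_0$ is covered with probability at least $1-e^{-1/4}\ge1/5$, so $\mathbb E[U]\ge\gamma/10$.

Let $U_j$ be the value of $U$ with column $j$ omitted. Then $0\le U-U_j\le\beta$ and $\sum_j(U-U_j)\le1$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives

$$\operatorname{Var}(U)\le\sum_j\mathbb E[(U-U_j)^2]\le\beta.$$

By Chebyshev's inequality, $\Pr(U<\gamma/20)\le1/16$. Also $\mathbb E[Z]\le b/(4\kappa)$, so $\Pr(Z>4b/\kappa)\le1/16$.

With probability at least $7/8$, neither of these events occurs. In that case $Q$ is nonempty, and Lemma 2, with $E$ the union of the selected sets, gives

$$\int r_Q\,d\nu\le28\Big(\frac{20}\gamma\Big)^2\Big(\frac{4b}\kappa+b\Big)\le\frac{C_3b}\kappa,\qquad C_3=140\Big(\frac{20}\gamma\Big)^2.$$

Put $u=8C_3b/\kappa$, and let $P(\omega)$ be the probability that some selected column has $r_{x_j}(\omega)\le u$. By Markov's inequality and Fubini's theorem, $\int P\,d\nu\ge(7/8)^2>3/4$. Thus the set $E_1=\{P\ge1/2\}$ has $\nu(E_1)\ge1/2$. For $\omega\in E_1$, the union bound gives

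$$\sum_{j\text{ small}:\ r_{x_j}(\omega)\le u}\lambda_j\ \ge\ 4\kappa P(\omega)\ \ge\ 2\kappa. \tag{13}$$

*Completing the assignment.* At $\omega\in E_1$, use every large column at its full reduced weight $\lambda'_j$. Since $\lambda'_j\ge\lambda_j/2$, the columns in (13) can supply the remaining amount $\kappa$. This shows that $|\sigma'|\ge1$ and that

$$r_{\sigma'}(\omega)\le\sum_{j\text{ large}}\lambda_jr_{x_j}(\omega)+\kappa u\qquad\forall\omega\in E_1.$$

By (11), $\int_{E_1}r_{\sigma'}\,d\nu\le(18\beta^{-3}+8C_3)b$. Lemma 2 with $E=E_1$ now gives (10) with $C_2=112(18\beta^{-3}+8C_3+1)$. $\square$

### 3.4 Completing the proof

*Proof of Theorem 1.* Let $\sigma$ be optimal for (2), and put $B=R(\sigma)=\mathrm{LP}(Y)-\mathrm{WS}$. Since $r_Y\le r_\sigma$, we have $R(Y)\le B$. This proves the theorem if $K\ge|Y|$, so assume $K<|Y|$.

For $K\le k\le|Y|$, let $S_k$ minimize $R$ over the $k$-element subsets of $Y$, and write $R_k=R(S_k)$. For $k\ge2$, the set $S_k$ is swap-optimal. For $k>K$, deleting its cheapest element gives $R_{k-1}\le R_k+\delta(S_k)$. By Lemma 4, every capacity vector $\tilde\sigma$ with $|\tilde\sigma|\le K$ satisfies

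$$R_{k-1}+R(\tilde\sigma)\le\Big(1+\frac{C_1}{k-|\tilde\sigma|}\Big)\big(R_k+R(\tilde\sigma)\big),\qquad K<k\le|Y|. \tag{14}$$

If $R_K\le4B$, we are done. Otherwise, let $k$ be the largest index with $R_k>4B$. Then $k<|Y|$ and $R_{k+1}\le4B$. Applying (14) at $k+1$ with $\tilde\sigma=\sigma$ gives

$$R_k+B\le5(1+C_1)B. \tag{15}$$

This finishes the proof if $k=K$, so assume $k>K$.

Write $\delta=\delta(S_k)$ and $M=M(S_k,\sigma)$. Since $R_k>4B$, Lemma 5 gives $M\delta\ge R_k/3>0$. Lemma 4 then gives

$$(k-K)\,\delta\le C_1(R_k+B)\le\tfrac54C_1R_k\le4C_1M\delta.$$

Hence $M\ge(k-K)/(4C_1)$. By Lemma 6, there is a capacity vector $\sigma'$ with

$$K-|\sigma'|\ge\frac{\gamma(k-K)}{8C_1},\qquad R(\sigma')\le C_2(R_k+B).$$

Now apply (14) with $\tilde\sigma=\sigma'$ at the indices $k,k-1,\dots,K+1$. There are $k-K$ factors, and each is at most

$$1+\frac{C_1}{K-|\sigma'|}\le\exp\Big(\frac{8C_1^2}{\gamma(k-K)}\Big).$$

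Using (15), we conclude that

$$R_K\le e^{8C_1^2/\gamma}\big(R_k+R(\sigma')\big)\le5(1+C_1)(1+C_2)\,e^{8C_1^2/\gamma}\,B.$$

Since $R_K=\mathrm{IP}(Y)-\mathrm{WS}$, the theorem follows. $\square$

If the budget is enlarged by a constant factor, the ratio can be brought arbitrarily close to one.

**Corollary 1.** *Under (A1) and (A2), for every $\varepsilon\in(0,1]$ there is $S\subseteq Y$ with $|S|\le\lceil(1+3C_1/\varepsilon)K\rceil$ and $R(S)\le(1+\varepsilon)(\mathrm{LP}(Y)-\mathrm{WS})$.*

*Proof.* Let $k=\lceil(1+3C_1/\varepsilon)K\rceil$. If $k\ge|Y|$, take $S=Y$. Otherwise take $S=S_k$. Every column of $\sigma$ has $\int_A(r_S-r_x)\le\delta(S)$. By (4) and Lemma 4,

$$R(S)-B\le K\delta(S)\le\tfrac\varepsilon3\big(R(S)+B\big),$$

which implies $R(S)\le(1+\varepsilon)B$. $\square$

**Remark 1.** The proofs use only that the functions $r_x$ are nonnegative and integrable and have affine pairwise differences. This also holds for the Bregman divergences $\Phi(\omega)-\Phi(z)-\nabla\Phi(z)^\top(\omega-z)$ of any $\mu$-integrable, differentiable convex function $\Phi$, with $z$ in a finite set of candidate centers. The $K$-median relaxation for such divergences therefore has integrality ratio at most $C$ under every log-concave distribution, without curvature assumptions.

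## 4 Consequences and limitations

### 4.1 Sampled scenarios and column generation

In computations, $\mu$ is replaced by the empirical distribution of $N$ independent scenarios $\omega^1,\dots,\omega^N$, which is generally not log-concave. We mark the corresponding quantities with a hat. Define

$$\epsilon_N=\sup\big\{|\hat R(\sigma)-R(\sigma)|:\ \sigma\in\mathbb R_+^X,\ 1\le|\sigma|\le K\big\},\qquad D=\int_0^\infty\Pr\Big(\max_{x\in X}r_x(\omega)>u\Big)^{1/2}du.$$

The number $D$ is finite under (A1) and (A2). If the regrets are bounded, it is at most their upper bound.

**Theorem 2.** *Under (A1) and (A2), we have $\mathbb E[\epsilon_N]\le7KD\sqrt{(p+1)/N}$. Moreover, simultaneously for all nonempty $Y\subseteq X$,*

$$\widehat{\mathrm{IP}}(Y)-\widehat{\mathrm{WS}}\le C\big(\widehat{\mathrm{LP}}(Y)-\widehat{\mathrm{WS}}\big)+(C+1)\epsilon_N. \tag{16}$$

*If $\widehat{\mathrm{LP}}(Y)=\widehat{\mathrm{LP}}(X)$ and $\hat S$ attains $\widehat{\mathrm{IP}}(Y)$, then*

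$$R(\hat S)\le C\big(\mathrm{LP}(X)-\mathrm{WS}\big)+2(C+1)\epsilon_N. \tag{17}$$

*Proof.* Replacing $R$ by $\hat R$ changes each of the two optimal regrets by at most $\epsilon_N$, so (16) follows from Theorem 1. Combining (16) with $R(\hat S)\le\hat R(\hat S)+\epsilon_N$ and $\widehat{\mathrm{LP}}(X)-\widehat{\mathrm{WS}}\le\mathrm{LP}(X)-\mathrm{WS}+\epsilon_N$ gives (17).

It remains to bound $\mathbb E[\epsilon_N]$. Filling capacities in order of regret shows that

$$r_\sigma(\omega)=\int_0^\infty F_{\sigma,u}(\omega)\,du,\qquad F_{\sigma,u}(\omega)=1-\min\Big\{1,\sum_{x:\,r_x(\omega)\le u}\sigma_x\Big\}.$$

Fix $u$ and the sample. Let $J$ be the set of indices $s\in[N]$ with $\max_xr_x(\omega^s)>u$. Since $|\sigma|\ge1$, we have $F_{\sigma,u}(\omega^s)=0$ for $s\notin J$.

Let $\chi_1,\dots,\chi_N$ be independent uniform signs. The map $t\mapsto\min\{1,t\}$ is $1$-Lipschitz and vanishes at $0$. By the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12), it can be removed at the cost of a factor $2$:

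$$\mathbb E_\chi\sup_\sigma\Big|\sum_{s\in J}\chi_sF_{\sigma,u}(\omega^s)\Big|\le\sqrt{|J|}+2K\,\mathbb E_\chi\max_{x\in X}\Big|\sum_{s\in J:\ r_x(\omega^s)\le u}\chi_s\Big|.$$

The last expectation is at most $\sqrt{2|J|\ln(2|X|)}$ by the maximal inequality for sub-Gaussian variables. As $|X|\le2^p$, the right-hand side is at most $3.5K\sqrt{(p+1)|J|}$.

By symmetrization and Jensen's inequality, the expected supremum over $\sigma$ of the sampling error of $F_{\sigma,u}$ is at most

$$7K\sqrt{(p+1)\Pr\big(\max_xr_x(\omega)>u\big)/N}.$$

Integrating over $u$ completes the proof. $\square$

The column-and-constraint generation method of Aakash et al. (2026) stops with a set $Y$ satisfying $\widehat{\mathrm{LP}}(Y)=\widehat{\mathrm{LP}}(X)$. Because Theorem 2 allows $Y$ to depend on the sample, (17) applies to the candidate set obtained by imposing integrality on their final restricted master problem.

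### 4.2 A lower bound and the role of the assumptions

**Proposition 1.** *For every $K$ there is an instance satisfying (A1) and (A2) with $\mathrm{IP}(X)>\mathrm{WS}$ and*

$$\mathrm{IP}(X)-\mathrm{WS}\ge\frac{2K}{K+1}\big(\mathrm{LP}(X)-\mathrm{WS}\big).$$

*Hence the constant in Theorem 1 is at least $2$.*

*Proof.* Let $X$ consist of the $2K$ unit vectors, with independent costs uniform on $[0,1]$ and no recourse. The $i$th smallest cost has mean $i/(2K+1)$. Thus $\mathrm{WS}=1/(2K+1)$, while $\mathrm{IP}(X)=1/(K+1)$. Giving each solution capacity $1/2$ shows that $\mathrm{LP}(X)\le3/(2(2K+1))$. The claim follows. $\square$

The next proposition, proved in Appendix A, shows that the theorem can fail on very small instances when either assumption is removed.

**Proposition 2.** *Let $K=2$ and let $X$ consist of the four unit vectors in $\mathbb R^4$.*

*(a) There are instances in which only $c(\omega)$ is random, its support is $[0,1]^4$, and the ratio of $\mathrm{IP}(X)-\mathrm{WS}$ to $\mathrm{LP}(X)-\mathrm{WS}$ is arbitrarily large.*

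*(b) There is an instance in which $\omega$ is uniform on an interval, only $h(\omega)$ is random, $h$ is affine, all costs $f(\omega,x)$ are finite, and $\mathrm{IP}(X)>\mathrm{LP}(X)=\mathrm{WS}$.*

*(c) Statement (b) also holds with $d$ in place of $h$.*

## 5 Conclusion and future work

For costs that are affine in a log-concave random vector, the assignment relaxation detects a fixed fraction of the cost of limited adaptability, whatever the feasible set, the dimension and $K$. Determining the best constant remains open; we know of no instance in which the ratio exceeds $2$. It would also be useful to find classes with random right-hand sides, beyond those satisfying (A1), for which a similar bound holds. By Proposition 2, log-concavity alone is not enough there.

## Appendix A: Proof of Proposition 2

All three instances use a standard fractional covering pattern. Let $P_1,\dots,P_6$ be the two-element subsets of $[4]$, and let $\sigma$ give capacity $1/2$ to each unit vector $e_i$. Each pair $P_j$ has total capacity one. On the other hand, every candidate set of size at most two misses some pair entirely.

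### A.1 Convex support without log-concavity

With probability $1-\varepsilon$, choose $j\in[6]$ uniformly and set $c_i=0$ for $i\in P_j$ and $c_i=1$ otherwise. With probability $\varepsilon$, draw $c$ uniformly from $[0,1]^4$. There is no recourse. Then $R(\sigma)\le\varepsilon$, whereas $R(S)\ge(1-\varepsilon)/6$ whenever $|S|\le2$. Letting $\varepsilon\to0$ proves (a).

### A.2 Random right-hand side

Let $\omega$ be uniform on $[0,12]$. Define

$$\mathcal Y(x)=\Big\{(y_0,\dots,y_{12})\ge0:\ \sum_{k=0}^{12}y_k=1,\ \ y_{2j-1}\le\sum_{i\in P_j}x_i\ \ \forall j\in[6]\Big\}$$

and

$$f(\omega,x)=\min\Big\{\sum_kk^2y_k:\ y\in\mathcal Y(x),\ \sum_kky_k=\omega\Big\}.$$

Call $k\in\{0,\dots,12\}$ *available* to $e_i$ if $k$ is even, or if $k=2j-1$ with $i\in P_j$. Then $f(\cdot,e_i)$ is the piecewise linear interpolant of $\omega^2$ at the available integers. On the interval $(2j-2,2j)$, the two solutions indexed by $P_j$ have equal cost, and the other two have strictly larger cost. Hence $R(\sigma)=0$, while every candidate set of size at most two has positive regret on one of these intervals. This proves (b).

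### A.3 Random recourse costs

Keep $\omega$ and $\mathcal Y(x)$, and define

$$f(\omega,x)=\min\Big\{\sum_k(k^2-2k\omega)y_k:\ y\in\mathcal Y(x)\Big\}.$$

Then $f(\omega,e_i)+\omega^2$ is the squared distance from $\omega$ to the nearest integer available to $e_i$. If $|\omega-(2j-1)|<1/2$, the optimal solutions are exactly those indexed by $P_j$. For every other $\omega$, all four solutions are optimal. Again $R(\sigma)=0$ and $R(S)>0$ whenever $|S|\le2$, which proves (c). $\square$
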